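# A Unique Saddle Point Can Take Exponentially Many Evaluations to Locate

Claude

*Autonomous unpublished manuscript*

A smooth periodic bimodal function has as few extrema as periodicity allows, and they can be found quickly. This paper asks whether having the fewest possible critical points keeps search efficient in $d$ variables. Let $d$ be large, and let the condition number $\kappa$ be at least a fixed power of $d$. We show that locating the *only* critical point of a function on the cube, a nondegenerate saddle with two maximizing variables, takes $\kappa^{\Theta(d)}$ evaluations in the worst case, even with randomization. For periodic functions with exactly $2^d$ critical points, the same bound holds for locating any one of index $2,\dots,d-2$. The remaining critical points can be found with polynomially many evaluations.

## INTRODUCTION

Kiefer (1953) found the minimax search for the maximum of a unimodal function, and Veroy (1986) did the same for a periodic bimodal function. Both methods rest on a promise that the function has no extrema beyond those it must have. In several variables, periodicity or boundary conditions also force saddle points. The corresponding promise is that there are no critical points beyond the forced ones. Descent and ascent then find the minimum and the maximum, and the question is whether the saddles can be found too.

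Methods for saddles of index one were given by Barutello and Terracini (2007) and Lewis and Pang (2011), and for higher index by Pang (2010). Hirsch, Papadimitriou, and Vavasis (1989) proved exponential lower bounds for fixed points, using vector fields that need not be gradients. Daskalakis, Skoulakis, and Zampetakis (2021) proved such bounds for min-max problems with coupled constraints. For the cube, Bernasconi and Castiglioni (2026) proved PPAD-hardness.

The closest earlier result is that of Bernasconi, Castiglioni, Celli, and Hollender (2026). They showed that a stationary point of a min-max problem on $[0,1]^d\times[0,1]^d$ can require $2^{d^{\Omega(1)}}$ evaluations. Their theorem makes no promise about the number of stationary points. We obtain a lower bound when the stationary point is unique and the size of the gradient everywhere bounds the distance to it. The exponent is optimal up to a constant factor.

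Norms are Euclidean norms and the associated operator norms. The index of a critical point is the number of negative eigenvalues of its Hessian.

DEFINITION 1. A $C^3$ function $f(x,y)$ on $[0,1]^{d-2}\times[0,1]^2$ is a *single-saddle function* with condition number $\kappa$ if $f$ and its derivatives up to order three are bounded by $\kappa$, and:

1. Its outward derivative is at least $1$ on the faces $x_i\in\{0,1\}$ and at most $-1$ on the faces $y_j\in\{0,1\}$.
2. It has a critical point $w^*$, and $|\nabla f(w)|\ge |w-w^*|$ for all $w$.
3. Its Hessian at $w^*$ is positive definite in $x$ and negative definite in $y$.

DEFINITION 2. A $\mathbb Z^d$-periodic $C^3$ function $h$ is *perfect* with condition number $\kappa\ge2$ if:

1. $\|D^2h\|\le\kappa$ and $\|D^3h\|\le\kappa$.
2. Wherever $|\nabla h|\le1$, all eigenvalues of $D^2h$ have modulus at least $1$.
3. It has exactly $2^d$ critical points modulo $\mathbb Z^d$.

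By the Morse inequalities (Milnor, 1963), $2^d$ is the least possible number, and a perfect function has exactly $\binom dk$ critical points of index $k$. For $d=1$ it is periodic bimodal.

To *locate* a point is to output a point within distance $1/\kappa$ of it. The *complexity* of a problem is the least $n$ for which some randomized strategy with at most $n$ evaluations succeeds with probability at least $2/3$ on every function of the class.

Our goal is to prove that, for $d\ge C$ and $\kappa\ge d^C$ with an absolute constant $C$, locating $w^*$ has complexity $\kappa^{\Theta(d)}$. We also determine which critical points of a perfect function can be located with polynomially many evaluations.

*Comment 1.* The saddle will encode the end of an exponentially long hidden walk. A valley descending along this walk will not do, because $f$ has polynomial range and its gradient may be small only near $w^*$. Instead we place mutually cancelling pieces along the whole walk and cancel them simultaneously, in two different pairings. This is a finite form of the regrouping argument of Eilenberg and Mazur (Mazur, 1959). Collapses and their calculus come from Whitehead (1939), Cohen (1973), and Forman (1998). The new point is to perform them so that inspecting any one place reveals almost nothing about the walk.

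## Rankings and Smooth Functions

We use two kinds of cells. A *simplex* is a nonempty finite set, and its facets are the simplices obtained by deleting one vertex. A *grid cell* is a point of $\mathbb Z^d$. Its dimension is its number of odd coordinates, and its facets are obtained by changing one odd coordinate by $\pm1$. A *complex* is a set of cells that contains the facets of its members.

DEFINITION 3. A *ranking* of a set of cells is an integer function $\rho$ such that $\rho(\sigma)\le\rho(\tau)$ whenever $\sigma$ is a facet of $\tau$, and each cell occurs in at most one such pair with equality. The cells of an equality pair are *partners*. A cell without a partner is *critical*.

For complexes $A'\subset A$, we write $A\searrow A'$ or $A'\nearrow A$, and say that $A$ *collapses* to $A'$, if $A\setminus A'$ has a ranking without critical cells.

Three rules will supply our rankings.

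**Switching.** If a set of simplices is closed under adding or deleting a vertex $v$, then $|\sigma\setminus\{v\}|$ ranks it without critical cells. Likewise one can switch a grid coordinate that takes two adjacent values, ranking by the dimension of the other coordinates.

**Stacking.** Divide a set into ranked classes. Give each class an integer *level* that strictly increases along every facet relation between different classes. A sufficiently large multiple of the level, plus the rank within the class, is a ranking with the same partners.

In particular, collapses compose. A ranking without critical cells also survives multiplication by a set of cells in further grid coordinates: freeze those coordinates and use their dimension as the level.

**Boxes.** Let $\prod J_i'\subset\prod J_i$ be boxes of grid cells. Suppose that, for each $i$, the endpoints of $J_i$ and $J_i'$ all have the same parity. Then a ranking of the smaller box extends to the larger one without new critical cells.

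To see this, put $r_i=\pm\lceil\operatorname{dist}(\sigma_i,J_i')/2\rceil$, with plus for even endpoints and minus for odd ones. Each $r_i$ is nondecreasing along facet relations. Classify cells by the $r_i$ and by the sides of the $J_i'$ on which they lie, with level $\sum r_i$. Outside the smaller box, switch the first coordinate with $r_i\ne0$. If all endpoints are even, this is a collapse.

**Lemma 1.** *Let $\rho$ be a ranking of $\mathbb Z^d$ with $|\rho|\le M$, where $M\ge1$. There is a $C^\infty$ function $F$ on $\mathbb R^d$ with the following properties.*

*(a) On each cube $|x-\sigma|_\infty<1/3$ around a critical cell, $F=\mathrm{const}-\pi^{-1}\sum\cos\pi x_i$. Elsewhere $|\nabla F|\ge1/10$.*

*(b) The function and its derivatives up to order three are $O(d^{3/2}M)$.*

*(c) Near $x$, the function is determined by the ranks and partners of the cells within $\ell_\infty$-distance $1$ of $x$. It inherits every even period of $\rho$.*

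*Proof.* For a critical cell put $\ell_\sigma=5\rho(\sigma)$. For partners $\sigma,\tau$, with $\sigma$ the facet, put
$$\ell_\sigma(x)=\ell_\tau(x)=5\rho(\sigma)-\tfrac32\left\langle\tau-\sigma,\;x-\tfrac{\sigma+\tau}2\right\rangle.$$

Fix a smooth nondecreasing function $a$ equal to $0$ on $[0,1/3]$ and to $1$ on $[2/3,1]$. Identify each unit lattice cube with $[0,1]^d$, so that $0$ is the even end of every coordinate. Let $\xi$ be a random corner with independent coordinates and $\Pr(\xi_i=1)=a(x_i)$. Define
$$F(x)=\mathbb E\,\ell_\xi(x)-\pi^{-1}\sum_i\cos\pi x_i.$$
These definitions join smoothly because $a$ is constant near both ends. Property (c) is immediate. Each partial derivative of order at most three is $O(M)$, which gives (b).

For every corner $\sigma$, we have $|\ell_\sigma-5\rho(\sigma)|\le9/4$ on the cube. Raising $\xi_i$ from $0$ to $1$ therefore leaves $\ell_\xi$ unchanged if the two corners are partners, and increases it otherwise. Also, $\partial_i\ell_\xi=-3/2$ if the edge of this cube through $\xi$ in direction $i$ joins partners, and $\partial_i\ell_\xi\ge0$ otherwise.

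Let $p_i$ be the probability that this edge joins partners. A cell has at most one partner, so
$$\partial_iF\ge\sin\pi x_i-\tfrac32p_i,\qquad \sum_i p_i\le1. \tag{1}$$

Suppose $|\nabla F(x)|<1/10$. If $x_i\in[1/3,2/3]$, then (1) gives $p_i>1/2$. Thus at most one coordinate lies in this interval.

If one does, $\xi$ is confined to a single edge, which joins partners. Then $\partial_iF=\sin\pi x_i-3/2$, a contradiction. Hence $\xi$ equals one fixed corner $\sigma$ throughout a neighborhood of $x$. If $\sigma$ had a partner in direction $j$, we would have $|\partial_jF|\ge1/2$. So $\sigma$ is critical, proving (a). ∎

## A Hidden Walk

Hiding a solution at the end of a random walk goes back to Aldous (1983). Let $\gamma_0=0,\gamma_1,\dots,\gamma_N$ have independent uniform increments $\pm1$. Put
$$z_t=(t,\gamma_t),\qquad s=z_N.$$
A *probe* at $(i,j)$ is a *hit* if $|j-\gamma_i|\le8$. A hit returns $\gamma_{i-1},\gamma_i,\gamma_{i+1}$, as far as these are defined. Any other probe returns "miss."

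**Lemma 2.** *A strategy with at most $N^{1/4}$ probes outputs $s$ with probability $O(N^{-1/8})$.*

*Proof.* Fix the strategy's random choices and count its output as a last probe. Put $q=\lfloor N^{1/4}\rfloor+1$ and $\Delta=\lfloor N/(2q)\rfloor$. Consider a modified run in which the $k$th probe is answered "miss" whenever $i>k\Delta$.

In this run the $k$th probe is determined by the walk up to time $(k-1)\Delta+1$. If $i>k\Delta$, then $\gamma_i$ includes at least $\Delta$ further independent increments. The probe is thus a true hit with probability at most $17/\sqrt\Delta$.

Except with probability $17q/\sqrt\Delta=O(N^{-1/8})$, no such hit occurs. The two runs then agree, and neither probes $s$, since $N>q\Delta$. ∎

DEFINITION 4. A function depending on the walk is *local* if a fixed procedure computes it from its argument with $O(1)$ probes, for every walk. It is *$s$-local* if this is possible when $s$ is also supplied. A name is *public* if it does not depend on the walk.

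## Local Collapses

In this section and the next, all complexes are simplicial, and the following requirements are part of the notation.

* Vertex names come from a public list of size $N^{O(1)}$.
* Each complex has a coloring with $O(1)$ colors in which the vertices of every simplex have distinct colors.
* Membership of a simplex and the color of a vertex are local.
* In each collapse, ranks and partners are local, and ranks are bounded by $(\log N)^{O(1)}$.

We apply only a bounded number of operations, so all implied constants are absolute. Suitable colorings pass to subcomplexes, and to joins, products, and unions of boundedly many complexes, by using tuples of colors. Lemmas 3–6 also hold with "$s$-local" throughout.

For a new vertex $w$, the cone $w*A$ consists of $A$, $\{w\}$, and the sets $\sigma\cup\{w\}$ for $\sigma\in A$. If $A\searrow A'$, the same ranking gives
$$w*A\searrow A\cup(w*A')\searrow w*A'. \tag{2}$$
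This is local even if the name of $w$ contains $s$.

If $w$ is public, switching $w$ gives $w*A\searrow w*A'$ for *every* subcomplex $A'$. That collapse is not local when the name of $w$ contains $s$, since a simplex of $A$ would have to name its partner.

*Comment 2.* Suppose a local complex $Z$ is enlarged $s$-locally, and each added simplex has a vertex outside $Z$. Append $s$ to the names of these vertices and give them separate colors. Then all $s$-local data on the added simplices become local. Indeed, such a simplex displays a candidate for $s$, and one probe checks it.

DEFINITION 5. We write $A\Rightarrow A'$ if there is a chain $A=A_0,\dots,A_r=A'$ with $r=O(1)$, all of whose members contain $A'$, and in which each step is $\searrow$ or $\nearrow$. A complex $A$ is *trivial* if $A\Rightarrow\{v\}$ for a public vertex $v$.

The product $A\times Z$ consists of the sets of pairs whose two projections are simplices of $A$ and $Z$. We write $[i,j]$ for the path on the integers $i,\dots,j$.

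**Lemma 3.** *If $Z\searrow Z'$ and $A'\subset A$, possibly with $A'$ empty, then*
$$A\times Z\searrow(A\times Z')\cup(A'\times Z).$$

*Proof.* Let $\tau$ and $\tau\cup\{v\}$ be partners. Classify the simplices $S$ projecting onto either one by their part $S_\tau$ over $\tau$. Within a class switch $(x,v)$, where $x$ is the least first coordinate in $S_\tau$. Stack first by $\rho(\tau)$ and then by $|S_\tau|$. Switching preserves the first projection, so we may omit the simplices that project into $A'$. ∎

**Lemma 4.** *If $A\Rightarrow A'$, there is a complex $T$ with $T\searrow A$ and $T\searrow A'$. Every simplex of $T\setminus A$ has a vertex outside $A$.*

*Proof.* Identify $A$ with $A\times\{0\}$ and put
$$T=\bigcup_{i=0}^r A_i\times\{i\}\;\cup\;\bigcup_{i=0}^{r-1}(A_i\cap A_{i+1})\times[i,i+1].$$
Each $A_i$ equals or collapses to its intersection with either neighbor. Starting at the right end, alternate these collapses with collapses of the cylinders by Lemma 3. This leaves $A$.

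Starting at the left end and retaining $A'\times[0,r]$ leaves $A'\times[0,r]$, which collapses to $A'\times\{0\}$. ∎

**Lemma 5.** *Let $A'\subset A\subset Z$ and $A\Rightarrow A'$, and let $w$ be a new public vertex. Then*
$$Z\cup(w*A)\Rightarrow Z\cup(w*A').$$
*In particular, $Z\cup(w*A)\Rightarrow Z$ if $A$ is trivial.*

*If $A',A,Z$ are local but the chain $A\Rightarrow A'$ is only $s$-local, the conclusion holds locally once $s$ is appended to the name of $w$.*

*Proof.* Take $T$ from Lemma 4, with its new vertices outside $Z$. Then
$$Z\cup(w*A)\nearrow Z\cup T\cup(w*A)\nearrow Z\cup(w*T)$$
and
$$Z\cup(w*T)\searrow Z\cup T\cup(w*A')\searrow Z\cup(w*A').$$
The third step uses $T\searrow A'$, and the other three use $T\searrow A$. If $A'$ is a vertex, remove the remaining edge together with $w$.

Every simplex added or removed contains $w$ or a new vertex of $T$. Comment 2 therefore gives the last assertion. ∎

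**Lemma 6.** *If $A\subset Z$ and both are trivial, then $Z\Rightarrow A$.*

*Proof.* Take a new public vertex $w$. Reverse the chain $w*Z\Rightarrow Z$, and continue with $w*Z\searrow w*A\Rightarrow A$. ∎

**Lemma 7.** *A public path of length $O(N)$ is trivial, and so is a product of two such paths.*

*Proof.* Bisect the path recursively. Whenever an interval with ends $i,j$ is split at $k$, add the triangle $\{i,k,j\}$ and its faces. The result is three-colorable, and the recursion has depth $O(\log N)$.

Pairing each triangle with $\{i,j\}$, with level decreasing in depth, collapses this complex to the path. Alternatively, switch $i$ in each class
$$\{k\},\quad\{i,k\},\quad\{k,j\},\quad\{i,k,j\},$$
with level increasing in depth. This leaves one edge, which collapses to a vertex. Lemma 3 gives the assertion about products. ∎

## Hiding the Apex of a Cone

Let $L$ be the cycle with vertices $0,1,2,3$ in this order, and let $Y=s*L$.

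HIDING THEOREM. *There are a local complex $B$ and a public vertex $p$ with local collapses*
$$B\searrow p*L\qquad\text{and}\qquad B\searrow s*L.$$
*Neither $\{0,2\}$ nor $\{1,3\}$ is an edge of $B$.*

*Proof.* **Step 1: a contraction of $L$ inside $Y$.** Take the product $[0,N+1]\times[-N-9,N+9]$, with vertex names distinct from those of $Y$. Deleting $(0,1),\dots,(0,6)$ from its boundary cycle leaves a path. Add the cone over this path with a public apex $u$, and call the result $G$.

The complex $G$ does not depend on the walk. It is trivial by Lemmas 5 and 7. It contains the cycle $L'$ with vertices $u,(0,0),\dots,(0,7)$.

Define a local map $g$ on the vertices of $G$ by
$$g(i,j)=\begin{cases}\lceil(j-\gamma_i)/2\rceil,& i<N,\ 1\le j-\gamma_i\le6,\\ s,& i=N,\ |j-\gamma_N|\le8,\end{cases}$$
and by $g=0$ at all other vertices.

This map sends simplices of $G$ to simplices of $Y$:

* On a unit square before column $N$, the quantity $j-\gamma_i$ takes three consecutive values. The image therefore lies in an edge of $L$.
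* On a square between columns $N-1$ and $N$, a nonzero value on the left forces both values on the right to be $s$.
* Every remaining square, and the cone at $u$, maps into $\{0,s\}$.

Let $X$ consist of the nonempty sets $\sigma\cup\tau$ such that
$$\sigma\in G\cup\{\emptyset\},\qquad \tau\in Y\cup\{\emptyset\},\qquad g(\sigma)\cup\tau\in Y.$$
For each nonempty $\sigma$, switch the image of its least vertex, and stack by $|\sigma|$. This gives
$$X\searrow Y. \tag{3}$$

When $s$ is supplied, $Y$ collapses to the edge $\{0,s\}$ by switching $s$, and then to $0$. Thus $X$ is $s$-locally trivial, and Lemma 6 gives
$$X\Rightarrow G\quad\text{$s$-locally}. \tag{4}$$
The next two steps remove the need to supply $s$.

**Step 2: a complex that cancels $X$.** Let $o$ be a new public vertex, and let $s'$ be a new vertex whose name contains $s$. Put
$$X'=s'*\bigl(G\cup(o*L')\bigr),\qquad W=X\cup X'.$$
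Then $X\cap X'=G$. We claim that $W$ is locally trivial.

Adjoin $o*L'$ to every member of (4) and apply the last part of Lemma 5. This gives a local chain
$$s'*\bigl(X\cup(o*L')\bigr)\Rightarrow W. \tag{5}$$
It suffices to collapse the left side to $o$.

Let $U\subset X$ consist of the simplices $\sigma\cup\tau$ with $\sigma\in L'\cup\{\emptyset\}$ and $s\notin\tau$. It does not depend on the walk. Using the ranking in (3) only for $\sigma\in G\setminus L'$ gives $X\searrow s*U$. By (2), the left side of (5) collapses to
$$s'*\bigl((s*U)\cup(o*L')\bigr).$$
Now switch $s'$ in the simplices containing $s$. This is local and leaves $s'*\bigl(U\cup(o*L')\bigr)$.

The values of $g$ around $L'$ are $0,0,1,1,2,2,3,3,0$. Hence, for each simplex $\tau\in L$, the set $\{\sigma\in L':g(\sigma)\cup\tau\in L\}$ is a path. Pair the empty set with its first vertex, and each edge with its later vertex, ranking in order along the path. Adjoin $\tau$ to these pairs and stack by $|\tau|$. This gives $U\searrow L'$.

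Thus $U\cup(o*L')\searrow o*L'\searrow\{o\}$. By (2), its cone collapses to the edge $\{s',o\}$ and then to $o$. The claim follows, and Lemma 6 gives
$$W\Rightarrow G\quad\text{locally}. \tag{6}$$

**Step 3: cancellation along the walk.** By (6) and Lemma 4, there is a complex $T$ with $T\searrow W$ and $T\searrow G$. Every simplex of $T\setminus G$ has a vertex outside $G$.

Let $X_t$ and $X'_t$ be copies of $X$ and $X'$ obtained by appending $z_t$ to every vertex name outside $G$. Put
$$E=X_0\cup X'_1\cup X_1\cup X'_2\cup\dots\cup X'_N\cup X_N.$$
For $1\le t\le N$, let $T_t$ be a copy of $T$ in which $W$ is $X_t\cup X'_t$. Let $T'_t$ be a copy in which $W$ is $X_{t-1}\cup X'_t$. In both, append $z_t$ to the remaining vertex names. Then
$$X_0\nearrow X_0\cup\bigcup_tT_t\searrow E\nearrow X_N\cup\bigcup_tT'_t\searrow X_N. \tag{7}$$

We check the requirements on these four steps. Within either union, different copies meet only in $G$. There is no facet relation between their simplices outside $G$, so all copies can use the same ranks and colors. In particular, the number of copies does not affect the bound on the ranks.

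Each simplex outside $G$ displays a point of the walk. A bounded number of probes checks that point and finds its neighbors. This identifies the copy and all its appended names. Membership, ranks, and partners are then computed as in $T$. Thus (7) is local.

Finally, apply Lemma 4 to (4), and append $z_N$ to all vertex names outside $G$. Since $z_N=s$, Comment 2 makes this a local chain $X_N\Rightarrow G$. Together with (7), it gives $X_0\Rightarrow G$. The point $z_0=(0,0)$ is public, so $X$ is locally trivial.

**Step 4: conclusion.** For a new public vertex $p$, Lemma 5 gives $p*X\Rightarrow X$. Lemma 4 then supplies $B$ with
$$B\searrow p*X\searrow p*L,\qquad B\searrow X\searrow Y.$$
Any edge of $B$ between vertices of $L$ belongs to $p*X$, and hence to $L$. ∎

## Transfer to a Box

Let $D=O(1)$ be the number of colors of $B$. Choose integers $b\ge2$ and $m$ such that $b^m$ is at least the number of possible names. Identify names with points of $\{0,4,\dots,4b-4\}^m$.

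A *register* is a copy of the grid box
$$J=\{0,\dots,4b\}^m\times\{0,1,2\}.$$
It is *idle* when its last coordinate is $0$. It is *half-on* with name $v$ at $(v,1)$, and *on* with name $v$ at $(v,2)$.

**Theorem 2.** *The box $\Omega=\{-3,\dots,3\}^2\times J^D\times\{0,1,2\}$ has a ranking, bounded by $(bm)^{O(1)}$, with exactly one critical cell. In that cell only the first two coordinates are odd, and exactly one register is on, with name $s$.*

*The ranks and partners of all cells within $\ell_\infty$-distance $1$ of any given point can be found with $O(1)$ probes in total.*

*Proof.* Put $K=\{-4,\dots,4\}^2\times J^D$ and call its first two coordinates $y_1,y_2$. Assign each vertex of $B$ outside $L$ to the register of its color.

Treat $y_1$ as a further register for the vertices $0$ and $2$. It is idle at $0$, half-on at $\pm1$, and on at $\pm2$, with the sign selecting the vertex. Treat $y_2$ likewise for $1$ and $3$. The vertices of any simplex of $B$ now use distinct registers.

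Let $K_0=\{|y|_\infty=4\}$. For $L\subset A\subset B$, let $Z(A)$ consist of:

* the cells of $K_0$;
* the cells with $|y|_\infty=3$ and all $D$ ordinary registers idle;
* the cells in which every register, including $y_1,y_2$, is idle, half-on, or on, at least one is on, and the displayed names lie in their assigned registers and form a simplex of $A$.

Call this simplex the *support* of the cell. Taking a facet either preserves the support or deletes one half-on name. It follows that $Z(A)$ is a complex.

*A collapse $A\searrow A'$, with $L\subset A'$, gives $Z(A)\searrow Z(A')$.* For partners $\sigma,\sigma\cup\{v\}$, group the cells having either support, with level $\rho(\sigma)$. Divide this class in two.

In the lower part, $v$ is on, and we switch the first register of $\sigma$ between half-on and on. In the upper part, $v$ is not on, so some register of $\sigma$ is on. Freeze all registers except that of $v$. Collapse its idle cells to $(v,0)$ by the box rule, and pair $(v,0)$ with $(v,1)$ at the lowest level. No critical cell remains.

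*We have $K\searrow Z(p*L)$.* Stack by the dimension of $y$ and work over each fixed $y$ with $|y|_\infty\le3$. If $|y|_\infty=3$, the target has all ordinary registers idle. If $|y|_\infty\le1$, it has $p$ on and the others idle. Both targets are boxes, so the box rule applies.

If $|y|_\infty=2$, first make the ordinary registers other than that of $p$ idle by the box rule. In the register of $p$, switch the last coordinate between $1$ and $2$ over every position except $p$.

*One more coordinate combines these collapses.* This use of a product with an interval is classical; see Dierker (1968). Write $I=\{0,1,2\}$, $Z_p=Z(p*L)$, and $Z_B=Z(B)$. Then
$$\begin{aligned}
K\times I&\searrow(K\times0)\cup(Z_B\times I)\\
&\searrow(K\times0)\cup(Z_p\times I)\cup(Z_B\times2)\\
&\searrow(Z_p\times I)\cup(Z_B\times2)\\
&\searrow(K_0\times I)\cup(Z_B\times2)\\
&\searrow(K_0\times I)\cup(Z(Y)\times2).
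\end{aligned}$$
The first step switches the last coordinate between $1$ and $2$. The second uses $Z_B\searrow Z_p$ in layer $1$. The third uses $K\searrow Z_p$ in layer $0$. The fourth switches between $0$ and $1$. The fifth uses $B\searrow Y$.

Let $Y^-$ be $Y$ without the triangle $\{s,0,1\}$. It is $L$ together with a cone over a path, so the path pairing of Step 2 gives $Y^-\searrow L$. This is local because every removed simplex contains $s$. Also $Z(L)\searrow K_0$, by collapsing the square annulus in $y$ to its outer boundary.

It remains to rank the cells with support $\{s,0,1\}$. Reduce their idle registers to a corner by the box rule. Seven cells remain. For each fixed $y$, switch $s$ between half-on and on. This leaves just the cell with $s$ on and both $y$-coordinates half-on. Stacking all these rankings ranks $\Omega=(K\setminus K_0)\times I$.

Stacking is nested to bounded depth, and $\log N\le m\log b$. This gives the bound on ranks.

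The probes needed for a cell depend only on the names it displays. Names are spaced four apart, so within distance $1$ of a given point each ordinary register can display at most one name. Only $O(1)$ supports occur there, and each needs $O(1)$ probes. ∎

## Search for the Extrema and the Passes

A *pass* is a critical point of index one. We show that passes can be found efficiently, so that index two is the first hard case. The method bisects between basins of descent, as in Skufca, Yorke, and Eckhardt (2006) and Barutello and Terracini (2007).

**Theorem 3.** *The minimum and all $d$ passes of a perfect function can be located deterministically with $(d\kappa)^{O(1)}$ evaluations.*

*Proof.* Let $\Lambda$ be a large constant multiple of $d\kappa$. Periodicity gives $|\nabla h|\le\Lambda$ and $\max h-\min h\le\Lambda^2$. Put
$$r=\Lambda^{-2},\quad\varepsilon=\Lambda^{-6},\quad\alpha=\Lambda^{-8},\quad\delta=\alpha\varepsilon/2,\quad\mu=\Lambda^{-17}.$$
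Fixed finite-difference formulas give the gradient and Hessian within $\Lambda^{-30}$ from $O(d^2)$ values.

Call $x$ *regular* if its estimated gradient $g$ has $|g|>\varepsilon$. Otherwise the map $w\mapsto w-D^2h(x)^{-1}\nabla h(w)$ is a contraction of the ball of radius $4\varepsilon$ about $x$. That ball therefore contains a critical point $c$. Distinct critical points are at least $2/\kappa$ apart, by Taylor's formula.

On the first visit to $c$ modulo $\mathbb Z^d$, store the visiting point $\hat c$ and the index. If the index is positive, store a unit negative eigenvector $v$ of the estimated Hessian. If it is at least two, also store a second one orthogonal to $v$. On the span of these vectors, $D^2h\le-1/2$ throughout the ball of radius $3r$ about $c$. For every unit vector $e$ in the span,
$$\begin{aligned}
h&\le h(c)-r^2/8&&\text{within }20\varepsilon\text{ of }c+re,\\
|h-h(c)|&\le r^2/16&&\text{within }10\varepsilon\text{ of }c.
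\end{aligned}\tag{8}$$

Define a step by $S(x)=x-\alpha g/|g|$ at regular points. At other points, stop if $c$ is a minimum, and otherwise put $S(x)=\hat c+rv$. Each step lowers $h$ by at least $\delta$.

Descent therefore ends after polynomially many steps, near a point $c_0+z(x)$. Here $c_0$ is a fixed minimizer and $z(x)\in\mathbb Z^d$. We have $z(Sx)=z(x)$ and $z(x+e_i)=z(x)+e_i$.

Suppose fewer than $d$ passes are known. Choose $\lambda\ne0$ orthogonal to their vectors $z(\hat c+rv)-z(\hat c-rv)$. Give $x$ the *label* $\langle\lambda,z(x)\rangle$. A *bracket* is a pair of points at distance at most $\mu$ with different labels. Bisecting the segment from $0$ to $e_i$, where $\lambda_i\ne0$, gives a bracket.

From a bracket $x,y$, we obtain either a new pass or a bracket whose larger $h$-value is lower by at least $\delta/2$. If both points are regular, then $|Sx-Sy|\le2\mu$, and one half of this segment is the required bracket.

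Otherwise let $x$ be nonregular and near $c$. If $c$ were a minimum, then $h(w)\ge h(c)+|w-c|^2/4$ within $3r$ of $c$. By (8), descent from $y$ would stay within $r$ of $c$ and give the same label as $x$. So $c$ has positive index. Also, $y$ is regular, since otherwise $Sy=Sx$.

Choose the sign for which the estimated derivative at $Sy$ along $\pm v$ is nonpositive. Follow the segments from $Sy$ to $Sy\pm rv$ and then to $\hat c\pm rv$. By concavity and (8), this curve stays below $h(y)-\delta/2$. There are three cases.

* With the plus sign, the curve ends at $Sx$.
* With the minus sign and index at least two, continue to $Sx$ along a semicircle about $\hat c$ in the stored plane. By (8), the height bound persists.
* With the minus sign and index one, compare the labels of $\hat c\pm rv$. If they differ, $c$ is a new pass by the choice of $\lambda$. Otherwise the curve ends at a point with the label of $x$.

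Unless a new pass was found, the ends of the curve have different labels, and bisection gives the required bracket. This can happen only $O(\Lambda^2/\delta)$ times. Repeating the search $d$ times finds all the passes. ∎

## Three Related Problems

**Problem 1.** Locate the critical point of a single-saddle function.

**Problem 2.** Locate any one critical point of a perfect function with index between $2$ and $d-2$.

**Problem 3.** Locate all critical points of a perfect function with index $0$, $1$, $d-1$, or $d$.

**Main Theorem.** *There are absolute constants $c,C>0$ with the following property. For $d\ge C$ and $\kappa\ge d^C$, the complexities of Problems 1 and 2 lie between*
$$\kappa^{cd}\qquad\text{and}\qquad\kappa^{Cd}.$$
*The lower bounds hold for $C^\infty$ functions, even if each evaluation returns all derivatives. Problem 3 has complexity at most $(d\kappa)^C$.*

*Proof.* For Problem 3, apply Theorem 3 to $h$ and $-h$. For the other upper bounds, estimate derivatives on a grid of mesh $(d\kappa)^{-O(1)}$. A sufficiently small gradient locates a critical point, by Definition 1 or the proof of Theorem 3. For perfect functions the estimated Hessian gives its index.

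For the lower bounds, take an integer $b\ge d$. Let $m$ be the largest integer with $D(m+1)+1\le d/2$. If the list of names has size at most $N^{C_1}$, put $N=\lfloor b^{m/C_1}\rfloor$. For large $d$ we have $N=b^{\Omega(d)}$.

*A periodic ranking.* Put $R=4b+12$ and split $\mathbb Z/2R\mathbb Z$ into
$$P_0=\{0,\dots,R\},\qquad P_1=\{R+1,\dots,2R-1\}.$$
Their products divide the periodic grid into $2^d$ boxes. Give each box the level $k$ equal to its number of factors $P_1$. This level increases along facet relations between different boxes. Rank each box as follows.

* If $2\le k\le d/2$, place a copy of $\Omega$ inside it by an even translation. Its two $y$-coordinates use factors $P_1$, and its other coordinates use factors $P_0$. Fix each unused coordinate at a value with the parity of its interval's endpoints. Keep the copy at distance at least four from all endpoints, and extend its ranking by the box rule.
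* If $d/2<k\le d-2$, do the same with $P_0$ and $P_1$ exchanged, using an odd translation in every coordinate and negating the ranks. An odd translation reverses facet relations, so this is again a ranking.
* For the remaining $k$, apply the box rule to a single public cell.

Every box has exactly one critical cell, of dimension $k$. For $2\le k\le d-2$, that cell reveals $s$. Stack the boxes, using public multipliers throughout, and let $F$ be given by Lemma 1. This function and its derivatives up to order three are bounded by $b^{O(1)}$.

Outside the copies of $\Omega$, the ranking does not depend on the walk. An $\ell_\infty$-ball of radius $1$ meets at most one copy. By Theorem 2 and Lemma 1(c), all derivatives of $F$ at a point can be computed with $O(1)$ probes.

*Problem 2.* Put $h(x)=F(2Rx)$. By Lemma 1(a), it has exactly $2^d$ critical points, whose indices are the dimensions of the critical cells. If $|\nabla h(x)|\le1$, then $2Rx$ lies in one of the cubes of Lemma 1(a). There the Hessian of $F$ is diagonal with entries of modulus at least $\pi/2$. Thus $h$ is perfect with condition number $b^{O(1)}$.

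*Problem 1.* Restrict $F$ to
$$[-\tfrac12,R+\tfrac12]^{d-2}\times[R+\tfrac12,2R-\tfrac12]^2$$
and rescale this box to the unit cube, obtaining $f$. Lattice edges crossing a face join different boxes of the partition, so they do not join partners. Inequality (1), with $p_i=0$, gives the boundary conditions of Definition 1.

The box contains one critical cell, and precisely its $y$-coordinates are odd. This gives the condition on the Hessian. Near that cell, $|\nabla f(w)|\ge|w-w^*|$ follows from $|\sin\pi u|\ge2|u|$ for $|u|\le1/2$. Elsewhere,
$$|\nabla f(w)|\ge(R-1)/10\ge\sqrt d\ge|w-w^*|.$$
Thus $f$ is a single-saddle function with condition number $b^{O(1)}$.

*The count.* Take $b=\lfloor\kappa^{1/C_2}\rfloor$ with $C_2$ a sufficiently large constant. Then both condition numbers are at most $\kappa$, and $2R/\kappa<1/2$. The assumption $\kappa\ge d^C$ ensures $b\ge d$.

In either problem, rescaling and rounding a correct output gives a critical cell that reveals $s$. A successful strategy with $n$ evaluations therefore finds $s$ with probability at least $2/3$ using $O(n)$ probes. Lemma 2 gives
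$$n=\Omega(N^{1/4})=\kappa^{\Omega(d)}.\qquad∎$$

## Uniqueness Does Not Make Min-Max Search Efficient

A point $(x,y)$ of the cube is *$\epsilon$-stationary* for $\min_x\max_y f$ if
$$\partial_{x_i}f\cdot(x_i-x_i')\le\epsilon,\qquad \partial_{y_j}f\cdot(y_j'-y_j)\le\epsilon$$
for all $i,j$ and all $x_i',y_j'\in[0,1]$.

**Corollary.** *There is an absolute constant $C'$ such that, for $d\ge C'$ and $\epsilon\le d^{-C'}$, finding an $\epsilon$-stationary point requires $(1/\epsilon)^{\Omega(d)}$ evaluations. This holds for randomized strategies, with two maximizing variables, and with the function and its first three derivatives bounded by $1$. It holds under the promise that there is exactly one exact stationary point, which is a strict local minimum in $x$ and a strict local maximum in $y$.*

*Proof.* Put $\kappa=\epsilon^{-1/5}$ and use $f/\kappa$, where $f$ is a single-saddle function. Within $1/(2\kappa)$ of a face, moving that coordinate to the opposite face violates $\epsilon$-stationarity.

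At any other $\epsilon$-stationary point, each coordinate can move by $1/(2\kappa)$ in both directions. Hence $|\partial_if|\le2\kappa^2\epsilon$, and
$$|w-w^*|\le|\nabla f(w)|\le2\sqrt d\,\kappa^{-3}\le1/\kappa.$$
The same argument with tolerance zero shows that $w^*$ is the only exact stationary point. The Main Theorem applies. ∎

*Comment 3.* The constants have not been optimized. The lower bounds say nothing about small dimensions, or about condition numbers that stay bounded as $d$ grows.

## REFERENCES

ALDOUS, D. (1983), Minimization algorithms and random walk on the $d$-cube, *Ann. Probab.* **11**, 403–413.

BARUTELLO, V., AND TERRACINI, S. (2007), A bisection algorithm for the numerical mountain pass, *NoDEA* **14**, 527–539.

BERNASCONI, M., AND CASTIGLIONI, M. (2026), The complexity of min-max optimization with product constraints, arXiv:2602.04665.

BERNASCONI, M., CASTIGLIONI, M., CELLI, A., AND HOLLENDER, A. (2026), Min-max optimization requires exponentially many queries, arXiv:2605.13806.

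COHEN, M. M. (1973), "A Course in Simple-Homotopy Theory," Springer, New York.

DASKALAKIS, C., SKOULAKIS, S., AND ZAMPETAKIS, M. (2021), The complexity of constrained min-max optimization, *in* "Proc. 53rd ACM Symposium on Theory of Computing."

DIERKER, P. (1968), Note on collapsing $K\times I$ where $K$ is a contractible polyhedron, *Proc. Amer. Math. Soc.* **19**, 425–428.

FORMAN, R. (1998), Morse theory for cell complexes, *Adv. Math.* **134**, 90–145.

HIRSCH, M. D., PAPADIMITRIOU, C. H., AND VAVASIS, S. A. (1989), Exponential lower bounds for finding Brouwer fixed points, *J. Complexity* **5**, 379–416.

KIEFER, J. (1953), Sequential minimax search for a maximum, *Proc. Amer. Math. Soc.* **4**, 502–506.

LEWIS, A. S., AND PANG, C. H. J. (2011), Level set methods for finding critical points of mountain pass type, *Nonlinear Anal.* **74**; arXiv:0906.4466.

MAZUR, B. (1959), On embeddings of spheres, *Bull. Amer. Math. Soc.* **65**, 59–65.

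MILNOR, J. (1963), "Morse Theory," Princeton Univ. Press, Princeton, NJ.

PANG, C. H. J. (2010), Level set methods for finding saddle points of general Morse index, arXiv:1001.0925.

SKUFCA, J. D., YORKE, J. A., AND ECKHARDT, B. (2006), Edge of chaos in a parallel shear flow, *Phys. Rev. Lett.* **96**, 174101.

VEROY, B. S. (1986), An optimal algorithm for search of extrema of a bimodal function, *J. Complexity* **2**, 323–330.

WHITEHEAD, J. H. C. (1939), Simplicial spaces, nuclei and $m$-groups, *Proc. London Math. Soc.* (2) **45**, 243–327.
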